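# SECOND-ORDER ASYMPTOTIC THEORY OF ACTIVE LEARNING WITH AN UNKNOWN INPUT DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional density in a correctly specified parametric model is to be estimated from $T$ observations. The loss is the Kullback-Leibler divergence averaged over an unknown input density $q$, and each input is drawn either from $q$ or from a known family $Q$. We assume a smooth identifiable model and a nondegenerate optimal design, and give one algorithm that requires no unknown tuning constant. Its risk exceeds the leading term for the optimal design by $(2\sqrt{A_1B}+o(1))T^{-3/2}$ when sampling from $q$ has a positive marginal cost $B$. The excess is $O(T^{-2})$ when the optimal design samples from $q$, and $O(T^{-5/3})$ on the boundary between these cases. The first result improves the constant of Kanamori (2002) by a factor that can be arbitrarily large, and the second improves his bound $O(T^{-8/5})$. When $Q$ is an affine family, the constant $2\sqrt{A_1B}$ is locally minimax among all sequential sampling rules and all estimators of the parameter. If in addition the Fisher information does not depend on the parameter, the exponent $5/3$ is optimal as well.

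*Key words and phrases:* Active learning, Kullback-Leibler divergence, local minimax risk, sequential design, van Trees inequality.

## 1. Introduction

Let an output $y$ be generated from an input $x$ by a density $p(y\mid x,\theta)$, where $\theta\in\Theta\subset\mathrm R^d$ is unknown. An estimate $\hat\theta$ incurs the loss

$$KL(\theta,\hat\theta\mid q)=\int q(x)p(y\mid x,\theta)\log\frac{p(y\mid x,\theta)}{p(y\mid x,\hat\theta)}\,dy\,dx,$$

where the input density $q$ is also unknown. The learner observes $T$ input-output pairs. Each input is drawn either from $q$ or from a member of a known family $Q=\{r_\xi:\xi\in\Xi\}$. A *procedure* is a rule, possibly randomized, for making each choice from the earlier data, together with an estimator $\hat\theta\in\Theta$. Its *risk* is the expected loss.

If a fraction $w$ of the inputs comes from $q$ and the rest from $r_\xi$, the maximum likelihood estimator (mle) has risk approximately $\Phi(w,\xi)/T$, with $\Phi$ as in (2.1) below. Let $(w^*,\xi^*)$ minimize $\Phi$, and let $\Phi^*$ be the minimum. We study the *excess risk*

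$$\mathcal E_T(\theta,q)=\mathrm E\,KL(\theta,\hat\theta\mid q)-\Phi^*/T.$$

The optimal design depends on both $\theta$ and $q$. Every observation can help to estimate $\theta$, but only the inputs drawn from $q$ help to estimate $q$.

Kanamori (2002, Theorem 3.1 and Corollary 3.1) analysed a two-stage algorithm ALA($t$), which estimates the design from $t$ initial draws from $q$. For $w^*=0$ he obtained

$$\mathcal E_T=\frac{A}{Tt}+\frac{Bt}{T^2}+\text{smaller terms}.\tag{1.1}$$

The best value is $2\sqrt{AB}\,T^{-3/2}$, at a size $t$ that depends on the unknown $A$ and $B$. This optimization excludes $B=0$. He obtained $O(T^{-8/5})$ for $0<w^*<1$ and $O(T^{-2})$ for $w^*=1$. He did not consider lower bounds for other procedures.

Later work has taken several directions. Kanamori and Shimodaira (2003) and Sugiyama (2006) treated misspecified models. Dette *et al.* (2013) expanded the information matrix of two-stage designs. For a known pool of inputs, Chaudhuri *et al.* (2015) attained the leading term with a relative error bound that contains a term of order $T^{-1/6}$. Li and Zhao (2024) proved first-order local minimaxity of greedy sequential designs. At second order, Fontaine *et al.* (2021) approached the A-optimal criterion within $O(T^{-2}\log^2T)$ in heteroscedastic regression on a basis of inputs. Li and Simchi-Levi (2026) gave second-order rates, with lower bounds, for treatment effects. In these two second-order results no part of the budget has to be diverted to learning the distribution that defines the loss. We know of no earlier second-order lower bound for Kanamori's problem.

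Under the smoothness, identifiability and nondegeneracy conditions (C1)–(C3) below, a single algorithm achieves the following.

| Case | Kanamori (2002), best $t$ | Theorem 3.1 |
|---|---|---|
| $w^*=0,\ B>0$ | $2\sqrt{(A_1+A_2)B}\;T^{-3/2}$ | $2\sqrt{A_1B}\;T^{-3/2}$ |
| $w^*=0,\ B=0$ | not optimized | $O(T^{-5/3})$ |
| $0<w^*<1$ | $O(T^{-8/5})$ | $O(T^{-2})$ |

Here $A_1$ and $A_2$ are the parts of $A$ due to estimating $q$ and $\theta$. The three rates come from one bound that is uniform across the boundary.

Our lower bounds require $r_\xi$ to be affine in $\xi$, as it is for histograms and for designs on a finite set. They show that the first constant is exactly the local minimax constant, and that in the third case no procedure gains more than $O(T^{-2})$ throughout a neighbourhood. The matching lower bound in the second case also requires that the Fisher information be free of $\theta$.

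Section 2 describes the optimal design and the assumptions. Section 3 gives the algorithm and the theorems, and Section 4 works out two examples. The proofs are in the Appendix.

## 2. The optimal input distribution

We write $|\cdot|$ for the Euclidean norm of a vector or matrix, and $\|\cdot\|$ for the $L^1$ norm. Densities are taken with respect to fixed $\sigma$-finite measures. The set $\Theta$ is compact and convex, and $\Xi$ is a compact convex polytope. Fix an interior point $\theta_0$ of $\Theta$ and a density $q_0$, and put

$$\mathcal U(h)=\{(\theta,q):|\theta-\theta_0|\le h,\ \|q-q_0\|\le h\}.$$

**(C1)** The support of $p(\cdot\mid x,\theta)$ does not depend on $\theta$, and $\ell=\log p$ is $C^4$ in $\theta$. Its derivatives of orders one to four have an envelope over $\Theta$ whose conditional moments of every order are bounded uniformly in $x$ and the true parameter. The score has conditional mean zero and conditional covariance $I(\theta;x)=-\mathrm E_\theta(\nabla^2\ell\mid x)$. The divergence $\mathrm E_\theta\{\ell(\theta)-\ell(\vartheta)\mid x\}$ is $C^5$ in $(\theta,\vartheta)$, with derivatives bounded uniformly in $x$. The map $\xi\mapsto r_\xi$ is $C^3$ into $L^1$.

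For an input density $\mu$, let $K(\mu)=\int I(\theta;x)\mu(x)dx$. Put $G=K(q)$ and $H(\theta,\xi)=K(r_\xi)$. The design problem depends on the unknowns only through $\eta=(\theta,G)$. For $\delta=(w,\xi)\in\Delta=[0,1]\times\Xi$, define $\mu_\delta=wq+(1-w)r_\xi$ and

$$K(\eta,\delta)=wG+(1-w)H(\theta,\xi),\qquad \Phi(\eta,\delta)=\tfrac12\mathrm{Tr}\,GK(\eta,\delta)^{-1}.\tag{2.1}$$

We set $\Phi=\infty$ when $K$ is singular. Let $\delta^*(\eta)=(w^*,\xi^*)$ be a measurably chosen minimizer, and let

$$B(\eta)=\max\{0,\partial_w\Phi(\eta,\delta^*(\eta))\}.$$

Thus $Bw^*=0$. When $w^*=0$, $B$ is the constant in (1.1). A subscript $0$ denotes a value at $(\theta_0,q_0)$; in particular, $\mu_0$ is the optimal input density there.

Suppose that $w^*=0$. Taking $\xi$-derivatives at $\xi^*$ along the smallest face of $\Xi$ that contains it, put

$$V=\partial_\xi^2\Phi,\qquad g(x)=-\tfrac12\partial_\xi\mathrm{Tr}\,I(\theta;x)H(\theta,\xi)^{-1},\qquad \Gamma=\partial_\theta\partial_\xi\Phi .$$

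In $\Gamma$, the matrix $G$ is regarded as a function of $\theta$ for fixed $q$. Stationarity gives $\int gq\,dx=0$. Define

$$A_1=\tfrac12\int g^\top V^{-1}g\,q\,dx,\qquad A_2=\tfrac12\mathrm{Tr}\,V^{-1}\Gamma^\top G^{-1}\Gamma.\tag{2.2}$$

Equations (A.21), (A.22) and (A.31) of Kanamori (2002) give $A=A_1+A_2$ in (1.1).

**(C2)** For $\mu=q_0$ and for $\mu=\mu_0$, the matrix $K(\mu)$ is nonsingular at $\theta_0$, and $KL(\theta_0,\vartheta\mid\mu)>0$ for all $\vartheta\ne\theta_0$.

**(C3)** One of the following holds.

(a) $\mathrm{Tr}\,G_0^{-1}H(\theta_0,\xi)<d$ for every $\xi\in\Xi$.

(b) The minimizer $\delta_0=(w_0,\xi_0)$ is unique, $w_0<1$, and the following nondegeneracy conditions are met. Let $\Xi_0$ be the smallest face containing $\xi_0$. Put $\Delta_0=\{0\}\times\Xi_0$ if $B_0>0$, and $\Delta_0=[0,1]\times\Xi_0$ otherwise. The Hessian of $\Phi(\eta_0,\cdot)$ at $\delta_0$ is positive definite along $\Delta_0$, and $\partial_\delta\Phi(\eta_0,\delta_0)(\delta-\delta_0)>0$ for $\delta\in\Delta\setminus\Delta_0$. If $w_0=0$, then $A_1>0$ at $(\theta_0,q_0)$.

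In case (a), passive learning is strictly optimal. Case (b) allows $\xi_0$ to lie on the boundary of $\Xi$, and it allows $w_0=B_0=0$. The condition $A_1>0$ holds if $q_0$ is positive and $\partial_vH\neq0$ for some direction $v$ along $\Xi_0$, because $\int(v^\top g)\,\partial_vr_\xi\,dx=\frac12\mathrm{Tr}(H^{-1}\partial_vH)^2$.

Throughout, $c$ and $C$ denote positive constants whose values may change.

**LEMMA 2.1.** *Assume (C1)–(C3), and let $\eta,\eta'$ be sufficiently close to $\eta_0$. In case (a), $w^*(\eta)=1$. In case (b) the following hold.*

(i) *The minimizer $\delta^*(\eta)$ is unique and lies in $\Delta_0$, with $\xi^*$ in the relative interior of $\Xi_0$. The maps $\delta^*$ and $B$ are Lipschitz.*

(ii) *For all $\delta\in\Delta$, $\ \Phi(\eta,\delta)-\Phi^*(\eta)\ge c\{B(\eta)w+|\delta-\delta^*(\eta)|^2\}$.*

(iii) *If $B_0>0$, then $\delta^*$ is $C^2$. If $w^*(\eta)>0$, then $\delta^*$ is differentiable at $\eta$ and*

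$$|\delta^*(\eta')-\delta^*(\eta)-\partial\delta^*(\eta)(\eta'-\eta)|\le C|\eta'-\eta|^2/w^*(\eta).$$

## 3. The active learning algorithm and its risk

The number of inputs that should be drawn from $q$ turns out to be of order

$$\tau=\tau_T(\theta,q)=w^*T+\min\{T^{2/3},(T/B)^{1/2}\},\tag{3.1}$$

where $T/0=\infty$. The algorithm estimates this order from a pilot sample. When draws from $q$ appear costly, it refines the estimate of $\theta$ with inputs from $Q$ before fixing the design. This step removes $A_2$.

**ALA\***

*Step 1.* Draw inputs from $q$. At the sample sizes $m_i=2^i\lceil T^{1/3}\rceil$, $i=0,1,\ldots$, compute the mle $\hat\theta$ and

$$\hat\eta=\Big(\hat\theta,\ m_i^{-1}\sum_{s\le m_i}I(\hat\theta;x_s)\Big).$$

Stop at the first size $m=m_i$ for which $mB(\hat\eta)\ge T^{1/3}$ or $m\ge T^{2/3}$. Put $(\hat w_1,\hat\xi_1)=\delta^*(\hat\eta)$ and $\hat B=B(\hat\eta)$.

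*Step 2.* Draw $t$ new inputs from $q$ and $n$ inputs from $r_{\hat\xi_1}$, with $t$ and $n$ as follows.

- *Case 1* ($\hat B=0$). Take $t=\lceil\hat w_1T/2+T^{2/3}\rceil$ and $n=0$.
- *Case 2* ($\hat B>0$). Take $t=\lceil\min\{T^{2/3},(\hat A_1T/\hat B)^{1/2}\}\rceil$ and $n=\lceil T^{2/3}\rceil$. Here $\hat A_1$ is $A_1$ evaluated at the pilot mle and the empirical distribution of the pilot inputs.

*Step 3.* Compute the mle $\hat\theta_2$ from the $t+n$ observations of Step 2. Let $\hat G_2$ be the average of $I(\hat\theta_2;x)$ over the $t$ new inputs from $q$. Put $\hat\eta_2=(\hat\theta_2,\hat G_2)$ and $(\hat w_2,\hat\xi_2)=\delta^*(\hat\eta_2)$.

*Step 4.* Draw from $q$ until at least $\lfloor\hat w_2T\rfloor$ inputs in all have come from $q$, or the budget is exhausted. Draw the remaining inputs from $r_{\hat\xi_2}$.

*Step 5.* Return the mle based on all $T$ observations.

If a required quantity is undefined, all remaining inputs are drawn from $q$. The algorithm depends only on $T$, the model and $Q$.

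**THEOREM 3.1.** *Assume (C1)–(C3). There are $h,C>0$ such that, for all large $T$, the excess risk of* ALA\* *satisfies*

$$|\mathcal E_T(\theta,q)|\le\frac{C}{T\,\tau_T(\theta,q)}\qquad\text{for all }(\theta,q)\in\mathcal U(h).\tag{3.2}$$

*More specifically, the following hold.*

(i) *If $B_0>0$, then uniformly on $\mathcal U(h)$,*

$$\mathcal E_T=2\sqrt{A_1B}\;T^{-3/2}+O(T^{-19/12}).\tag{3.3}$$

(ii) *If $w_0=B_0=0$, then $\mathcal E_T(\theta_0,q_0)=O(T^{-5/3})$.*

(iii) *If $w_0>0$, then $\mathcal E_T=O(T^{-2})$ uniformly on $\mathcal U(h)$.*

For a set $\mathcal V$ of pairs $(\theta,q)$, let $\mathcal M_T(\mathcal V)=\inf\sup_{\mathcal V}\mathcal E_T$. The infimum is over all procedures, including those that know $\mathcal V$.

**THEOREM 3.2.** *Assume (C1)–(C3), and let $r_\xi$ be affine in $\xi$.*

(i) *If $B_0>0$, $h_T\to0$ and $T^{1/4}h_T\to\infty$, then*

$$\lim_{T\to\infty}T^{3/2}\mathcal M_T(\mathcal U(h_T))=2\sqrt{A_1(\theta_0,q_0)B_0}.$$

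(ii) *Suppose that $w_0=B_0=0$ and that $I(\theta;x)$ does not depend on $\theta$. There are $h,h',c,C>0$ such that, for all large $T$ and all $q$ with $\|q-q_0\|\le h'$,*

$$\frac c{T\tau}\le\mathcal M_T\big(\{(\theta,q'):|\theta-\theta_0|\le h,\ \|q'-q\|\le\tau^{-1/2}\}\big)\le\frac C{T\tau},$$

*where $\tau=\tau_T(\theta_0,q)$. At $q=q_0$ both bounds have order $T^{-5/3}$.*

(iii) *If $w_0>0$, then $|\mathcal M_T(\mathcal U(h))|=O(T^{-2})$ for every sufficiently small fixed $h>0$.*

*In each case* ALA\* *attains the upper bound.*

Comparing (3.3) with (1.1) gives the following.

**COROLLARY 3.1.** *Assume (C1)–(C3), with $B_0>0$ and $\xi_0$ interior to $\Xi$. The ratio of the optimized value $2\sqrt{AB}\,T^{-3/2}$ for* ALA($t$) *to the excess risk of* ALA\* *tends to $(1+A_2/A_1)^{1/2}$. This limit exceeds one unless $\Gamma=0$.*

## 4. Examples

In both examples $d=2$, and $r_\xi$ puts masses $\xi$ and $1-\xi$ on the coordinate vectors $e_1$ and $e_2$, where $0\le\xi\le1$. The matrices $G$, $H(\theta,0)$ and $H(\theta,1)$ are affinely independent. Strict convexity of $K\mapsto\mathrm{Tr}\,GK^{-1}$ therefore gives the uniqueness and Hessian conditions in (C3)(b), and symmetry gives $\xi^*=1/2$.

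*Example 1.* (Linear regression) Let $y=\theta^\top x+\epsilon$ with $\epsilon\sim N(0,1)$. For $0<a<2/5$, let $q$ put masses $2/5-a$, $2/5-a$, $a$ and $1/5+a$ on $e_1$, $e_2$, $e_1+e_2$ and $0$. Then $\mathrm{Tr}\,G^{-1}H>2$, so $w^*<1$. At $(w,\xi)=(0,1/2)$,

$$\partial_w\Phi=\tfrac4{25}-4a^2,\qquad V=\tfrac{32}5,\qquad g(x)=2(x_1^2-x_2^2).$$

For $a\le1/5$ we have $w^*=0$ and $A_1=(2-5a)/8$. For $a>1/5$ we have $w^*>0$. All three cases of Theorem 3.2 thus occur. For $a<1/5$, the local minimax excess risk is asymptotic to

$$\tfrac15\sqrt{2(2-5a)(1-25a^2)}\;T^{-3/2}.$$

It has exact order $T^{-5/3}$ at $a=1/5$, and it is $O(T^{-2})$ for $a>1/5$.

*Example 2.* (Poisson regression) Let $y$ be Poisson with mean $\exp(\theta^\top x)$, and let $\theta_0=0$. Let $q_0$ be uniform on $\{ae_1,ae_2\}$, where $0<a<1$. Then

$$\Phi(\eta,(0,\xi))=\frac{a^2}4\Big\{\frac{e^{-(1-a)\theta_1}}\xi+\frac{e^{-(1-a)\theta_2}}{1-\xi}\Big\}.$$

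At $\theta_0$ we find $B=a^2(1-a^2)$, $V=8a^2$, $g=\pm2a^2$ and $\Gamma=a^2(1-a)(1,-1)^\top$. Hence $A_1=a^2/4$ and $A_2=(1-a)^2/4$. The ratio in Corollary 3.1 is $\{1+(1-a)^2/a^2\}^{1/2}$. It equals $\sqrt{82}$ at $a=0.1$ and tends to infinity as $a\to0$.

## 5. Conclusion

Under (C1)–(C3), the excess risk of ALA\* is at most of order $1/(T\tau)$, where $\tau$ in (3.1) is the order of the number of inputs worth drawing from $q$. In the three cases of Theorem 3.1 this amounts to losing $O(T^{1/2})$, $O(T^{1/3})$ and $O(1)$ observations. In the first case, for affine $Q$, the local minimax constant is determined by the uncertainty about $q$ alone.

We have not determined the coefficients of the $T^{-5/3}$ and $T^{-2}$ terms. On the boundary, only the upper bound is proved when the information depends on $\theta$. None of our lower bounds covers non-affine families $Q$.

## Appendix: Proofs

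We write $X=O_*(a)$ if every $L^p$ norm of $X$, $p<\infty$, is at most $C_pa$. The $L^2$ norm is $\|X\|_2$. An event is *negligible* if its probability is $O(T^{-j})$ for every $j$. Such events may be inserted or removed in expectations of variables with polynomially bounded $L^2$ norms.

All bounds are uniform in $(\theta,q)\in\mathcal U(h)$ for small $h$. Put $f(K)=\frac12\mathrm{Tr}\,GK^{-1}$, and let $\mathcal T$ be the linear space parallel to $\Xi_0$.

### A.1 Proof of Lemma 2.1

In case (a), convexity of $f$ gives $\Phi\ge d/2+(1-w)(d-\mathrm{Tr}\,G^{-1}H)/2$. The strict inequality in (a) persists near $\eta_0$, so $w^*=1$.

In case (b), compactness and uniqueness confine the minimizers to an arbitrarily small neighbourhood of $\delta_0$. Outside that neighbourhood, $\Phi-\Phi^*\ge c$.

Let $\delta^\parallel$ be the orthogonal projection of $\delta$ on the affine hull of $\Delta_0$. It lies in $\Delta_0$ when $\delta\in\Delta$ is near $\delta_0$. The affine function $l(\delta)=\partial_\delta\Phi(\eta_0,\delta_0)(\delta-\delta_0)$ vanishes on $\Delta_0$ and is positive at the other vertices of $\Delta$. Hence $l(\delta)\ge c|\delta-\delta^\parallel|$, and also $l(\delta)\ge B_0w$. By continuity of the gradient, for any $\epsilon>0$ and $(\eta,\delta)$ close enough to $(\eta_0,\delta_0)$,

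$$\Phi(\eta,\delta)-\Phi(\eta,\delta^\parallel)\ge(1-\epsilon)\,l(\delta).\tag{A.1}$$

The minimizers therefore lie in $\Delta_0$, where $\Phi$ is strongly convex near $\delta_0$. This gives uniqueness. Adding the first-order optimality inequalities at $\eta$ and $\eta'$ gives the Lipschitz property. Strong convexity and (A.1) give (ii).

If $B_0>0$, or on the set where $w^*>0$, the minimizer solves the stationarity equations along $\Delta_0$. By the implicit function theorem at $(\eta_0,\delta_0)$, that solution is $C^2$ with bounded derivatives near $\eta_0$. If $|\eta'-\eta|\le cw^*(\eta)$, then $w^*(\eta')>0$ and (iii) is Taylor's formula. Otherwise (iii) follows from the Lipschitz property. ∎

### A.2 The mle under adaptive sampling

Call $\mu$ *regular* if $KL(\theta,\vartheta\mid\mu)\ge c_0|\vartheta-\theta|^2$ for all $\vartheta\in\Theta$. The eigenvalues of $K(\mu)$ are then at least $2c_0$. By (C2), Taylor's formula and compactness, we can fix $c_0>0$ so that all densities near $q_0$ or $\mu_0$, and all their mixtures, are regular for $\theta$ near $\theta_0$.

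Consider $N$ observations, where the $s$th input has a density $\mu_s$ determined by the past $\mathcal F_{s-1}$. Put $\bar\mu=N^{-1}\sum\mu_s$ and $\bar K=K(\bar\mu)$. The processes

$$S_j=\sum_{s\le j}\nabla\ell_s,\qquad R_j=\sum_{s\le j}\{\nabla^2\ell_s+K(\mu_s)\},\qquad M_j=S_jS_j^\top-\sum_{s\le j}K(\mu_s)$$

are martingales. We omit the subscript when $j=N$. Moment bounds for martingales below use the Burkholder and Rosenthal inequalities (Hall and Heyde (1980), Chapter 2). Let $W(\mu)$ be the mean of $\nabla^3\ell$ under the input density $\mu$.

**LEMMA A.1.** *On the event that $\bar\mu$ is regular, $z=\bar K^{-1}S/N$ is $O_*(N^{-1/2})$, and the mle satisfies*

$$\hat\theta-\theta=z+\bar K^{-1}\{Rz/N+\tfrac12W(\bar\mu)[z,z]\}+O_*(N^{-3/2}).$$

*Proof.* Let $X(\vartheta)=\sum_s\{\nabla\ell_s(\vartheta)-\mathrm E(\nabla\ell_s(\vartheta)\mid\mathcal F_{s-1})\}$. Both $X(\vartheta)$ and $\nabla X(\vartheta)$ are $O_*(\sqrt N)$, uniformly in $\vartheta$. Sobolev's inequality with exponent $p>d$ gives $\sup_\Theta|X|=O_*(\sqrt N)$.

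With $e=\hat\theta-\theta$, the definition of the mle implies $0\le|e|\sup|X|-c_0N|e|^2$. Thus $e=O_*(N^{-1/2})$. In particular, the score equation holds except with probability $O(N^{-j})$ for every $j$. Expanding it gives

$$0=S+(R-N\bar K)e+\tfrac N2W(\bar\mu)[e,e]+O_*(N^{-1/2}).$$

Hence $e=z+O_*(N^{-1})$, and substitution completes the proof. ∎

**LEMMA A.2.** *Let $N=T$. Suppose that $\bar\mu$ and an event $\Omega$ are determined at a stopping time $\nu\le T$, that $\Omega^c$ is negligible, and that $\bar\mu$ is regular on $\Omega$. Put $\mu^*=\mu_{\delta^*(\eta)}$ and*

$$F(\mu)=\tfrac12K(\mu)^{-1}GK(\mu)^{-1},\qquad Y=\{F(\bar\mu)-F(\mu^*)\}1_\Omega,\qquad \kappa^2=\mathrm E\|\bar\mu-\mu^*\|^21_\Omega.$$

*Then the risk of the mle is*

$$\frac1T\mathrm Ef(\bar K)1_\Omega+\frac1{T^2}\mathrm E\,\mathrm{Tr}\,YM_\nu+O(T^{-2}+\kappa T^{-3/2}).\tag{A.2}$$

*Proof.* Expand the loss to third order and use Lemma A.1. On $\Omega$ the loss equals

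$$T^{-2}S^\top F(\bar\mu)S+T^{-3}P_{\bar\mu}(S,R)+O_*(T^{-2}).$$

Here $P_\mu$ is a homogeneous cubic polynomial, of degree at most one in $R$, whose coefficients are Lipschitz in regular $\mu$.

We have $S^\top F(\bar\mu)S=Tf(\bar K)+\mathrm{Tr}\,F(\bar\mu)M_T$. Since $\mathrm EM_T=0$, optional stopping gives the first two terms of (A.2).

Replacing $P_{\bar\mu}$ by $P_{\mu^*}$ changes the risk by $O(\kappa T^{-3/2})$. Consider a monomial $X^1X^2X^3$ of $P_{\mu^*}$. Expansion into martingale increments gives

$$\mathrm EX^1X^2X^3=O(T)+\sum_{\rm cyclic}\mathrm E\{X^1\langle X^2,X^3\rangle_T\},$$

where the brackets denote predictable covariation. Each pair includes a coordinate of $S$, and the score is centred given $x$. The bracket therefore equals $T\int b\,\bar\mu\,dx$ for a bounded function $b$. As $\mathrm EX^1=0$, we may replace $\bar\mu$ by $\bar\mu-\mu^*$. Thus $\mathrm EX^1X^2X^3=O(T+\kappa T^{3/2})$. ∎

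### A.3 Proof of Theorem 3.1

Put $\beta=T^{1/3}B$ and $\omega=T^{1/3}w^*$. Then $\tau=T^{2/3}\sigma$, where

$$\sigma=\sigma(\beta,\omega)=\omega+\min(1,\beta^{-1/2}).$$

**LEMMA A.3.** *Let $\beta,\omega,\beta',\omega'\ge0$ satisfy $\beta\omega=\beta'\omega'=0$ and $|\beta'-\beta|+|\omega'-\omega|\le L(1+\beta)^{3/4}$, where $L\ge1$. Then $\sigma'=\sigma(\beta',\omega')$ satisfies $\max(\sigma/\sigma',\sigma'/\sigma)\le CL^6$.*

*Proof.* If $1+\beta\ge(2L)^4$, then $\beta\ge15$ and $|\beta'-\beta|\le(1+\beta)/2$. So $\beta'$ is comparable to $\beta$, and $\omega=\omega'=0$. Otherwise $\beta$, $\beta'$ and $|\omega-\omega'|$ are at most $CL^4$. In that case $\sigma,\sigma'\ge cL^{-2}$ and $|\sigma-\sigma'|\le CL^4$. ∎

*The good event.* Fix a small neighbourhood of $\eta_0$, and then take $h$ small. Let $\Omega_1$ be the event that all estimates $\hat\eta$ in Step 1 lie in this neighbourhood and that, in Case 2, $\hat A_1$ is within a factor two of $A_1(\theta_0,q_0)$. Within this neighbourhood Case 2 can occur only if $w_0=0$. Let $\Omega$ be the part of $\Omega_1$ on which $\hat\eta_2$ also lies in the neighbourhood.

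By Lemma A.1, the estimate at sample size $m_i$ has error $O_*(m_i^{-1/2})$. So do the empirical second moments of $I(\hat\theta;x)$. Near $\eta_0$, $\hat A_1$ is a Lipschitz function of these moments and $\hat\eta$. Hence $\Omega_1^c$ is negligible.

On $\Omega_1$ we have $t\ge c\sqrt T$, and the average input density in Step 2 is regular. Given $\mathcal F_m$, the observations in that step are independent. Let $S^{(2)}$ be their total score, and put $J=tG+nH(\theta,\hat\xi_1)$. Lemma A.1 and Taylor's formula give, conditionally on $\mathcal F_m$,

$$\begin{aligned}\hat\theta_2-\theta&=J^{-1}S^{(2)}+O_*((t+n)^{-1}),\\ \hat G_2-G&=t^{-1}\sum\{I(\theta;x_s)-G\}+\partial_\theta G\,[J^{-1}S^{(2)}]+O_*(t^{-1}).\end{aligned}\tag{A.3}$$

The sum is over the $t$ new inputs from $q$. It follows that $\Omega^c$ is negligible. The final $\bar\mu$ is determined at time $\nu=m+t+n$, which is less than $T$ for large $T$.

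In case (C3)(a), $\bar\mu=q$ on $\Omega$, and Lemma A.2 gives $\mathcal E_T=O(T^{-2})$. From now on we assume (C3)(b), and moment bounds for estimates refer to the good event.

*The pilot.* We have $m<2T^{2/3}$, and the sum of $m_i^{1/4}$ over $m_i<2T^{2/3}$ is $O(T^{1/6})$. So there is a variable $L\ge1$, with $L=O_*(1)$, such that at every check in Step 1,

$$|\hat\beta-\beta|+|\hat\omega-\omega|+T^{1/3}|\hat\xi-\xi^*|\le Ls^{-3/4},\qquad s=m_i/T^{2/3}.$$

Here hats denote values at $\hat\eta$. The rule stops when $s\hat\beta\ge1$ or $s\ge1$. In either case $1\le s\beta+Ls^{1/4}$, so that $1/s\le2\beta+(2L)^4$. At stopping we therefore have

$$|\hat\beta-\beta|+|\hat\omega-\omega|+T^{1/3}|\hat\xi_1-\xi^*|\le8L^4(1+\beta)^{3/4}.\tag{A.4}$$

If there was a preceding check, the failure to stop there gives $s\beta/2\le1+L$. If there was none, $s\beta\le C$. Together with $s<2$, this shows that $s=O_*(1/(1+\beta))$.

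The ratio of $t$ to $T^{2/3}\sigma(\hat\beta,\hat\omega)$ lies between two positive constants. Lemma A.3 and (A.3) now give

$$m+t=O_*(\tau),\qquad 1/t=O_*(1/\tau),\qquad\hat\eta_2-\eta=O_*(\tau^{-1/2}).\tag{A.5}$$

Summing $m_i^{-1/2}$ over the checks also shows that the pilot estimates have error $O_*(T^{-1/6})$.

*The final design.* Put $\bar w=\max\{m+t,\lfloor\hat w_2T\rfloor\}/T$ and $\bar\delta=(\bar w,\hat\xi_2)$. On $\Omega$,

$$\bar\mu=\mu_{\bar\delta}+(n/T)(r_{\hat\xi_1}-r_{\hat\xi_2}).\tag{A.6}$$

This density is near $\mu_0$ and hence regular. We claim that

$$|\bar w-\hat w_2|+n/T=O_*\big(T^{-1/3}(1+\omega)^{-2}\big).\tag{A.7}$$

For $\omega=0$ this follows from (A.5), because $\tau\le T^{2/3}$. For $\omega>0$ we have $\beta=0$. By (A.4) and (A.5), there is then a variable $L_1=O_*(1)$ bounding $T^{1/3}|\hat w_j-w^*|$ for $j=1,2$. Consequently

$$T^{1/3}\{(m+t)/T-\hat w_2\}_+\le(4+2L_1-\omega/2)_+,$$

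and $n>0$ implies $\omega\le L_1$. Markov's inequality gives (A.7). The rounding error $1/T$ is covered because $\omega\le T^{1/3}$.

Since $\sigma\le1+\omega$, we conclude that

$$|\bar\delta-\delta^*|+\|\bar\mu-\mu^*\|=O_*(\tau^{-1/2}).\tag{A.8}$$

As $\tau\le2T$, the remainder in (A.2) is $O(1/(T\tau))$.

*The first term of (A.2).* Both $\hat\xi_1$ and $\hat\xi_2$ lie in $\Xi_0$, and $\partial_\xi\Phi(\eta,\delta^*)$ vanishes on $\mathcal T$. Expanding (A.6), and then expanding $\Phi$, gives

$$\begin{aligned}f(\bar K)&=\Phi(\eta,\bar\delta)+O\big(T^{-1/3}\{|\bar\delta-\delta^*|^2+|\hat\xi_1-\xi^*|^2\}\big),\\ \Phi(\eta,\bar\delta)&=\Phi^*+B\bar w+O(|\bar\delta-\delta^*|^2).\end{aligned}\tag{A.9}$$

The term $T^{-1/3}|\hat\xi_1-\xi^*|^2$ is $O_*(T^{-2/3})$ if $\omega=0$. By (A.4) it is $O_*(T^{-1})$ if $\omega>0$. In both cases it is $O_*(1/\tau)$.

If $B>0$, then $w^*=0$ and $B\tau/T\le1/\tau$. Moreover,

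$$B\hat w_2=\{B-B(\hat\eta_2)\}(\hat w_2-w^*)=O_*(1/\tau).$$

Thus $B\bar w=O_*(1/\tau)$, and $\mathrm Ef(\bar K)1_\Omega=\Phi^*+O(1/\tau)$.

*The second term of (A.2).* Rosenthal's inequality for the stopped score gives $\|M_\nu\|_2\le C\|\nu\|_2\le C(\tau+T^{2/3})$. If $\omega\le1$, then $\sigma\le2$ and (A.8) yields

$$|\mathrm E\,\mathrm{Tr}\,YM_\nu|\le CT^{2/3}\tau^{-1/2}=C\sigma^{1/2}T/\tau.\tag{A.10}$$

For $\omega>1$ we need a cancellation. Let $\Lambda$ be the linear part of $\hat\eta_2-\eta$ in (A.3). Now $\tau\le2w^*T$, and the bound in (A.7) equals $T/\tau^2$. Lemma 2.1(iii) therefore gives

$$Y=1_{\Omega_1}\mathcal L(\Lambda)+O_*(T/\tau^2)$$

for a bounded nonrandom linear map $\mathcal L$. The remainder contributes $O(T/\tau)$ to $\mathrm E\,\mathrm{Tr}\,YM_\nu$. For the linear part, write

$$M_\nu=(M_m-J)+(S_mS^{(2)\top}+S^{(2)}S_m^\top)+S^{(2)}S^{(2)\top}$$

and condition on $\mathcal F_m$.

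- The first term contributes zero, since $\Lambda$ is conditionally centred.
- The conditional covariance of $J^{-1}S^{(2)}$ with $S^{(2)}$ is the identity, and that of $I(\theta;x_s)$ with $S^{(2)}$ is zero. The second term thus contributes a fixed linear function of $\mathrm ES_m1_{\Omega_1}$. This is $O(T^{-j})$ for every $j$, since $\mathrm ES_m=0$.
- Both $\Lambda$ and $S^{(2)}$ are sums of conditionally independent centred terms. Only products with three equal indices contribute to the third term, and their total is $O((t+n)|J^{-1}|+1)=O(1)$.

Hence $\mathrm E\,\mathrm{Tr}\,YM_\nu=O(T/\tau)$ in all cases. This proves (3.2), and with it (ii) and (iii).

*The constant in (i).* Let $B_0>0$. On $\Omega$ we have $m=O(T^{1/3})$ and $\hat w_2=0$, and $t/\sqrt T$ lies between positive constants. Also

$$t=(A_1T/B)^{1/2}\{1+O_*(T^{-1/6})\}.$$

Because $n\ge T^{2/3}$, (A.3) gives $\hat\theta_2-\theta=O_*(T^{-1/3})$. Linearizing the stationarity equation for $\hat\xi_2$ then gives

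$$\hat\xi_2-\xi^*=V^{-1}t^{-1}\sum g(x_s)+O_*(T^{-1/3}).$$

The first line of (A.9) and a second-order expansion of $\Phi$ give

$$f(\bar K)-\Phi^*=Bt/T+\tfrac12(\hat\xi_2-\xi^*)^\top V(\hat\xi_2-\xi^*)+O_*(T^{-2/3}).$$

The expectation of this expression over $\Omega$ is

$$\mathrm E(Bt/T+A_1/t)1_{\Omega_1}+O(T^{-7/12})=2\sqrt{A_1B/T}+O(T^{-7/12}).$$

By (A.8) and (A.10), the other terms in (A.2) are $O(T^{-19/12})$. This proves (3.3). ∎

### A.4 A lower bound in terms of the realized design

Assume from now on that $r_\xi$ is affine, and consider any procedure. Let $\bar w$ be the fraction of its inputs drawn from $q$. Let $\bar\xi$ be the average of the values of $\xi$ it uses, with $\bar\xi=\xi_0$ if there are none. Then $\bar K=K(\eta,\bar\delta)$ for $\bar\delta=(\bar w,\bar\xi)$, and the attainable information matrices form a convex set.

The usual van Trees inequality involves $\mathrm E\bar K$, so it loses the cost of fluctuations in the design. We use the integration by parts behind its weighted versions (Borovkov and Sakhanienko (1980), Gill and Levit (1995)), with a weight that depends on the realized design.

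Fix a small $\rho>0$. Let $K_0=K(\eta_0,\delta_0)$, and let $\mathcal N$ be the event $|K(\eta_0,\bar\delta)-K_0|\le\rho$. This event depends only on the data. Put $\tilde K=\bar K$ on $\mathcal N$, and $\tilde K=\{\bar K+K(\eta,\delta_0)\}/2$ otherwise. Then $U=\tilde K^{-1}$ is bounded for $\eta$ near $\eta_0$. Define

$$\Psi=\mathrm{Tr}\,GU-\tfrac12\mathrm{Tr}\,UGU\bar K-\Phi^*(\eta),\qquad K^*=K(\eta,\delta^*(\eta)).$$

For $\eta$ close enough to $\eta_0$, and with constants depending on $\rho$,

$$\Psi=\Phi(\eta,\bar\delta)-\Phi^*\ \text{ on }\mathcal N,\qquad\Psi\ge B_0\bar w+c\ \text{ on }\mathcal N^c,\qquad\Psi\ge c|\tilde K-K^*|^2.\tag{A.11}$$

The first relation is immediate. For the others, note the strong convexity bound

$$f(K+E)-f(K)-\partial f(K)[E]=\tfrac12\mathrm{Tr}\,GK^{-1}E(K+E)^{-1}EK^{-1}\ge c|E|^2,$$

valid for bounded positive definite $K$ and $K+E$. At $\eta=\eta_0$, put $\varphi(s)=f(K_0+s(\bar K-K_0))$. Optimality of $\delta_0$ gives $\varphi'(0)\ge B_0\bar w$. On $\mathcal N^c$,

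$$\Psi=\varphi(\tfrac12)+\tfrac12\varphi'(\tfrac12)-\varphi(0)\ge\varphi'(0)+c\rho^2.$$

Uniform continuity in $\eta$ gives the second relation. The third follows from the second on $\mathcal N^c$, and from strong convexity and the optimality of $K^*$ on $\mathcal N$.

Let $\pi_h$ be the density proportional to $(1-|\theta-\theta_0|^2/h^2)_+^4$.

**LEMMA A.4.** *There are $h_1,C>0$, depending on $\rho$, such that every procedure satisfies*

$$T\int\mathcal E_T(\theta,q)\pi_h(\theta)d\theta\ge(1-\epsilon)\mathrm E\Psi-\frac C{\epsilon h^2T}$$

*whenever $T^{-1/2}\le h\le h_1$, $\|q-q_0\|\le h_1$ and $0<\epsilon<1$. The expectation includes $\theta\sim\pi_h$.*

*Proof.* The loss lies between $c|\hat\theta-\theta|^2$ and $C|\hat\theta-\theta|^2$. For small $h_1$, replacing an estimate outside a fixed small ball about $\theta_0$ by $\theta_0$ therefore reduces the loss. So we may assume that $\hat\theta$ lies in this ball.

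Put $e=\hat\theta-\theta$. Taylor's formula with integral remainder gives $KL=\frac12e^\top\mathcal Ge$. Here $\mathcal G=\mathcal G(\theta,\hat\theta)$ is $C^3$ and uniformly positive definite, and it equals $G$ when $\hat\theta=\theta$.

Call a function of $\theta$ and the data *tame* if it and its first two $\theta$-derivatives are uniformly bounded. The matrices $U$ and $\mathcal G$ and their first derivatives are tame. Moreover, $\mathcal G=G+\sum_ie_i\mathcal G_i$ with tame $\mathcal G_i$.

The sampling rule contributes no $\theta$-dependent factor to the likelihood, so the posterior score is $Z=S+\nabla\log\pi_h$. For tame $a$, integration by parts in $\theta$ gives

$$\mathrm E\,aZ_i=-\mathrm E\,\partial_ia,\qquad\mathrm E\,aZ_iZ_j=-\mathrm E\,a\,\partial_iZ_j+\mathrm E\,\partial_i\partial_ja.\tag{A.12}$$

We also have

$$-\nabla Z=T\bar K-R-\nabla^2\log\pi_h,\qquad \mathrm E|\nabla^2\log\pi_h|\le Ch^{-2},\qquad \mathrm E|Z|^2\le CT.$$

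Put $\zeta=e-UZ/T$ and $D=\frac12\mathrm E\zeta^\top\mathcal G\zeta$. Completing the square gives

$$\mathrm E\,KL=D+\frac1T\mathrm E\,e^\top\mathcal GUZ-\frac1{2T^2}\mathrm E\,Z^\top U\mathcal GUZ.$$

By (A.12), there are tame vectors $a_1,a_2$ such that

$$\begin{aligned}\mathrm E\,e^\top\mathcal GUZ&=\mathrm E\,\mathrm{Tr}\,GU+\mathrm E\,a_1^\top e,\\ \mathrm E\,Z^\top U\mathcal GUZ&=T\,\mathrm E\,\mathrm{Tr}\,UGU\bar K+T\,\mathrm E\,a_2^\top e-\mathrm E\,\mathrm{Tr}\,U\mathcal GUR+O(h^{-2}).\end{aligned}$$

Substituting $e=\zeta+UZ/T$ and using (A.12) again, we get

$$|\mathrm E\,a_j^\top e|\le C(\sqrt D+T^{-1}),\qquad\|e\|_2\le C(\sqrt D+T^{-1/2}).$$

Since $\mathrm E(R\mid\theta)=0$, we may subtract $K^{*-1}GK^{*-1}$ from $U\mathcal GU$ in the term containing $R$. By (A.11),

$$|\mathrm E\,\mathrm{Tr}\,U\mathcal GUR|\le C\sqrt T\,(\sqrt{\mathrm E\Psi}+\|e\|_2).$$

Combining these bounds yields

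$$\int\mathcal E_T\pi_h\,d\theta\ge\frac{\mathrm E\Psi}T+D-\frac{C\sqrt D}T-\frac{C\sqrt{\mathrm E\Psi}}{T^{3/2}}-\frac C{h^2T^2}.$$

Finally, $D-C\sqrt D/T\ge-C^2/(4T^2)$ and $C\sqrt{\mathrm E\Psi/T}\le\epsilon\mathrm E\Psi+C^2/(4\epsilon T)$. ∎

### A.5 Proof of Theorem 3.2

*Part (i).* The upper bound follows from (3.3) and continuity of $A_1$ and $B$.

For the lower bound we regard the realized design as an estimator of $\xi^*$. Bounding an exploration cost in this way is familiar from dynamic pricing (Keskin and Zeevi (2014)). Gradina (2026) obtains a sharp constant for a scalar control problem by the same combination of the van Trees and arithmetic-geometric mean inequalities.

Write $h=h_T$, and let $A_1$ denote its value at $(\theta_0,q_0)$. Put $\phi=V_0^{-1/2}g_0$ and $q_u=(1+u^\top\phi)q_0$ for $u\in\mathcal T$. The function $\phi$ is bounded and centred under $q_0$, and $\int|\phi|^2q_0\,dx=2A_1$. Take $\theta\sim\pi_h$. Independently, give $u$ a prior of the same shape, centred at zero, with a radius $ch$ small enough that $(\theta,q_u)\in\mathcal U(h)$.

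Let $\Pi$ be the orthogonal projection on $\mathcal T$, and define

$$\psi=V_0^{1/2}(\xi^*(\eta)-\xi_0),\qquad\hat\psi=1_{\mathcal N}V_0^{1/2}\Pi(\bar\xi-\xi_0).$$

Given $\epsilon$, choose $\rho$ small and then $T$ large. We obtain

$$\Psi\ge(1-\epsilon)\{B_0\bar w+\tfrac12|\hat\psi-\psi|^2\}.\tag{A.13}$$

Indeed, on $\mathcal N$ uniqueness of $\delta_0$ forces $\bar\delta$ to be near $\delta_0$, so (A.13) follows from (A.1) and Taylor's formula along $\Delta_0$. On $\mathcal N^c$ it follows from (A.11), because $\psi=O(h)$.

Differentiating the stationarity equation gives $\partial_u\psi=V_0^{1/2}V^{-1}\int g\phi^\top q_0\,dx$. Hence $\mathrm{Tr}\,\partial_u\psi=2A_1+o(1)$ uniformly.

Let $Z_u$ be the $u$-gradient of the logarithm of the joint density of parameters and data. It is the prior score plus a martingale, which has the increment $\phi(x_s)/(1+u^\top\phi(x_s))$ whenever an input is drawn from $q_u$. Therefore

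$$\mathrm E|Z_u|^2\le(2A_1+o(1))\,T\mathrm E\bar w+Ch^{-2}.$$

Integration by parts gives $\mathrm E(\hat\psi-\psi)^\top Z_u=2A_1+o(1)$. By the Cauchy-Schwarz inequality and (A.13),

$$\frac{\mathrm E\Psi}{1-\epsilon}\ge B_0\mathrm E\bar w+\frac{A_1-o(1)}{T\mathrm E\bar w+Ch^{-2}}\ge2\sqrt{\frac{(A_1-o(1))B_0}T}-\frac C{h^2T}.$$

These bounds are uniform over procedures. Apply Lemma A.4 to each $q_u$ and average over $u$. Since $1/(h^2T)=o(T^{-1/2})$,

$$\liminf_{T\to\infty}T^{3/2}\mathcal M_T(\mathcal U(h_T))\ge2(1-\epsilon)^2\sqrt{A_1B_0}.$$

Now let $\epsilon\to0$.

*Part (ii).* Over the stated set, $\beta$ and $\omega$ change by at most $C\sigma^{-1/2}\le C(1+\beta)^{1/4}$. The upper bound follows from Lemma A.3 and (3.2).

For the lower bound, fix $\rho$ and a small $h$, and take $\theta\sim\pi_h$. The quantities $\Phi$ and $\delta^*$ now depend on the unknowns only through $G$. As $A_1>0$, there is $v\in\mathcal T$ such that $\phi=v^\top g_0$ satisfies $|\phi|\le1/4$ and $\mathrm{Var}_{q_0}\phi>0$. Put

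$$u=\tau^{-1/2},\qquad q'=\Big\{1+u\Big(\phi-\int\phi q\,dx\Big)\Big\}q,\qquad G'=K(q').$$

Then $\|q'-q\|\le u$.

The smooth function $v^\top\partial_\xi\Phi$ vanishes at both $(G,\delta^*(G))$ and $(G',\delta^*(G'))$. Its $G$-derivative at $(G_0,\delta_0)$ in the direction $G'-G$ is $-u\,\mathrm{Var}_q\phi$. By continuity of its derivatives, for small $h'$ and large $T$,

$$|\delta^*(G')-\delta^*(G)|\ge cu.\tag{A.14}$$

Suppose that $\mathrm E\Psi\le\gamma/\tau$ under both $q$ and $q'$, where $\gamma\le1$. By Lemma 2.1(ii) and (A.11), under each of the two laws,

$$B\,\mathrm E\bar w+\mathrm E|\bar\delta-\delta^*|^2\le C\gamma/\tau.\tag{A.15}$$

If $\tau\ge T^{2/3}$, this gives $T\mathrm E_q\bar w\le Tw^*+CT\tau^{-1/2}\le C\tau$. If $\tau<T^{2/3}$, then $\tau^2=T/B$, and $T\mathrm E_q\bar w\le CT/(B\tau)=C\tau$. By the chain rule, the divergence between the two joint laws of $\theta$ and the data is thus

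$$T\,\mathrm E_q\bar w\int q\log(q/q')\,dx\le C\tau u^2=C.$$

The Bretagnolle-Huber inequality (Tsybakov (2009), Lemma 2.6) says that the two error probabilities of any test between such laws sum to at least $e^{-C}/2$. Consider the test that selects whichever of $\delta^*(G)$ and $\delta^*(G')$ is nearer to $\bar\delta$. By (A.14), (A.15) and Markov's inequality, its error probabilities sum to at most $C\gamma$. This is impossible for a sufficiently small constant $\gamma$, which remains valid when $h'$ is decreased.

Hence $\mathrm E\Psi>\gamma/\tau$ under one of the two laws. Lemma A.4 with $\epsilon=1/2$ gives

$$\sup\mathcal E_T\ge\frac\gamma{2T\tau}-\frac C{h^2T^2}.$$

Since $\tau/T\le Ch'+T^{-1/3}$, the second term is at most half the first for small $h'$ and large $T$.

*Part (iii).* Theorem 3.1 gives the upper bound. As $\Psi\ge0$, Lemma A.4 gives $\mathcal M_T(\mathcal U(h))\ge-C/(h^2T^2)$. ∎

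## References

Borovkov, A. A. and Sakhanienko, A. I. (1980). On estimates of the expected quadratic risk, *Probab. Math. Statist.*, **1**, 185–195 (in Russian).

Chaudhuri, K., Kakade, S., Netrapalli, P. and Sanghavi, S. (2015). Convergence rates of active learning for maximum likelihood estimation, *Advances in Neural Information Processing Systems*, **28**, 1090–1098.

Dette, H., Bornkamp, B. and Bretz, F. (2013). On the efficiency of two-stage response-adaptive designs, *Statistics in Medicine*, **32**, 1646–1660.

Fontaine, X., Perrault, P., Valko, M. and Perchet, V. (2021). Online A-optimal design and active linear regression, *Proceedings of the 38th International Conference on Machine Learning*; arXiv:1906.08509.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér-Rao bound, *Bernoulli*, **1**, 59–79.

Gradina, I. (2026). Information–exploration duality under identification: Sharp regret constants, probe-variance caps, and the alignment price of confounding, arXiv:2612.11287.

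Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*, Academic Press, New York.

Kanamori, T. (2002). Statistical asymptotic theory of active learning, *Ann. Inst. Statist. Math.*, **54**, 459–475.

Kanamori, T. and Shimodaira, H. (2003). Active learning algorithm using the maximum weighted log-likelihood estimator, *J. Statist. Plann. Inference*, **116**, 149–162.

Keskin, N. B. and Zeevi, A. (2014). Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies, *Operations Research*, **62**, 1142–1167.

Li, J. and Simchi-Levi, D. (2026). Semiparametric efficiency in sequential experiments: Characterization and design via average propensity, arXiv:2606.31190.

Li, X. and Zhao, H. (2024). Globally-optimal greedy experiment selection for active sequential estimation, arXiv:2402.08602.

Sugiyama, M. (2006). Active learning in approximately linear regression based on conditional expectation of generalization error, *J. Mach. Learn. Res.*, **7**, 141–166.

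Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*, Springer, New York.
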